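# On the solvability regions of the conjugate discrete-time algebraic Riccati equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which Hermitian constant terms $H$ a conjugate discrete-time Riccati equation of order $n$ has a Hermitian solution, when no definiteness is required of the coefficients or of the solution. The underlying antilinear system is assumed to be stabilizable and to have $m$ independent inputs. We show that the constant terms admitting a stabilizing solution form exactly $m+1$ connected regions, each homotopy equivalent to a complex Grassmannian. Along a line $H+tI$, solvability is governed by thresholds for which we prove a min–max principle. It rests on an antilinear Kalman–Yakubovich–Popov lemma that allows any prescribed number of nonpositive eigenvalues. The thresholds bound $m$ compact intervals in whose interiors there is no Hermitian solution. Outside these intervals a stabilizing solution exists, except for at most $n-1$ values of $t$ in each of the $m-1$ indefinite ranges. An example shows that the bound $n-1$ is attained.

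## 1. Introduction

This paper studies the set of constant terms $H$ for which the conjugate discrete-time algebraic Riccati equation (CDARE)

$$X=\mathcal R(X):=A^H\overline XA-A^H\overline XB(R+B^H\overline XB)^{-1}B^H\overline XA+H,\tag{1a}$$

also written as

$$X=A^H\overline X(I+G\overline X)^{-1}A+H,\qquad G:=BR^{-1}B^H,\tag{1b}$$

has a Hermitian solution. The coefficients are $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$, $H\in\mathbb H_n$ and a nonsingular $R\in\mathbb H_m$, where $\mathbb H_\ell$ is the space of Hermitian matrices of order $\ell$. Any nonzero $G$ can be refactored so that $\operatorname{rank}B=m\ge1$, and we assume this throughout.

Inequalities between Hermitian matrices refer to the Loewner order, $\rho$ is the spectral radius, and $\widehat M:=\overline MM$. Put $R_X:=R+B^H\overline XB$. The domain of $\mathcal R$ is the disjoint union of the sets

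$$\mathbb P_p:=\{X\in\mathbb H_n\mid R_X\text{ is nonsingular with exactly }p\text{ negative eigenvalues}\},\qquad 0\le p\le m.$$

On this domain let $F_X:=R_X^{-1}B^H\overline XA$ and $T_X:=A-BF_X=(I+G\overline X)^{-1}A$. A solution is *stabilizing* if it belongs to $\mathbb T:=\{X\mid\rho(\widehat T_X)<1\}$.

The CDARE comes from linear quadratic control of antilinear systems [13, 14], and its existence theory has been developed for definite $R_X$. The case $G,H>0$ is treated in [9]. Fan and Chiang [6] constructed the maximal solution in $\mathbb P_0$, assuming that $\mathbb T\ne\emptyset$ and that $X\le\mathcal R(X)$ for some $X\in\mathbb P_0$. They related it to a standard Riccati equation in [5], and Chiang [4] obtained further extremal solutions in $\mathbb P_0$ and $\mathbb P_m$.

The scalar equation in [6, Example 4.1] shows a global picture. There $\mathbb T$ consists of two rays, and the values of the constant term that admit a solution are separated by one interval $(h_m,h_M)$. What is this picture for matrices? For $m\ge2$ the answer involves $\mathbb P_1,\dots,\mathbb P_{m-1}$, where $\mathcal R$ is in general neither concave nor convex. We answer the question under the stabilizability assumption

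$$\rho\big(\widehat{A-BF}\big)<1\quad\text{for some }F\in\mathbb C^{m\times n},\tag{2}$$

which holds whenever $\mathbb T\neq\emptyset$. The two rays become $m+1$ components with the homotopy types of Grassmannians. The numbers $h_m,h_M$ become $2m$ thresholds that obey a min–max principle. There is also a feature with no scalar counterpart: solvability can fail at isolated points between the thresholds.

Several ingredients have classical sources. For standard Riccati equations, the links between Popov functions, deflating subspaces and stabilizing solutions are known also for indefinite weights [7, 8]. Counting intersections of monotone Lagrangian paths is a tool of oscillation theory [12]. Our topological argument uses the change of variables of [2]; see [3] for the topology of the set of all stabilizing feedbacks of a linear system.

The case $p=0$ of Lemma 2.1 is an antilinear form of the Kalman–Yakubovich–Popov lemma [11]. The closest indefinite results known to us are the factorizations of matrix polynomials of nonconstant signature in [10] and Barabanov's criterion for the continuous-time Riccati inequality [1]. The idea of moving boundary eigenvalues by semidefinite perturbations until they meet is used in [1]. In that setting the inertia of the weight is fixed. Here it depends on $X$, and the conjugation must also be respected.

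Section 2 contains the notation and two lemmas. The main theorems are proved in Section 3 and illustrated in Section 4. Section 5 lists what remains open.

## 2. Preliminaries

For a Hermitian matrix or form $M$, let $\nu(M)$ and $\nu_0(M)$ be the numbers of negative and of nonpositive eigenvalues. They are the largest dimensions of subspaces on which $M$ is negative definite and negative semidefinite, respectively. We use the following facts freely.

- Neither number grows when $M$ is increased or restricted to a subspace.
- Subtracting a positive semidefinite matrix of rank $j$ raises each by at most $j$.
- If $M<M'$, then $\nu_0(M')\le\nu(M)$.
- A small perturbation cannot lower $\nu$ or raise $\nu_0$.

Given $M\in\mathbb H_N$ and $S_0,S_1\in\mathbb C^{n\times N}$, put

$$M(X):=M+S_1^H\overline XS_1-S_0^HXS_0,\qquad X\in\mathbb H_n.$$

For $|\zeta|=1$, let $\Phi_\zeta$ be the restriction of $M\oplus\overline M$ to

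$$E_\zeta:=\{(e,f)\in\mathbb C^{2N}\mid S_1e=\zeta\overline{S_0}f,\ \ \overline{S_1}f=\zeta S_0e\}.$$

The form $\Phi_\zeta$ is unchanged when $M$ is replaced by $M(X)$, because the terms containing $X$ cancel on $E_\zeta$. The first lemma needs no assumption on $S_0$ and $S_1$.

**Lemma 2.1.** *Let $p\ge0$ be an integer. There is an $X\in\mathbb H_n$ with $\nu_0(M(X))\le p$ if and only if*

$$\nu_0(\Phi_\zeta)\le2p\quad\text{for all }|\zeta|=1.\tag{3}$$

*Proof.* Necessity follows by restricting $M(X)\oplus\overline{M(X)}$ to $E_\zeta$. We prove sufficiency by induction on $n$. For $n=0$ we have $\Phi_\zeta=M\oplus\overline M$, and the claim is clear.

*Step 1: normalization.* Condition (3) is open in $M$. Indeed, a sequence of $(2p+1)$-dimensional nonpositive subspaces of spaces $E_{\zeta_k}$ has a subsequence converging to such a subspace of some $E_\zeta$. We may therefore replace $M$ by any sufficiently close smaller matrix.

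The same compactness argument shows that (3) holds for the enlarged data $M\oplus cI_{2n}$, $[S_0\ I\ 0]$, $[S_1\ 0\ I]$ when $c$ is large, since the new components of a nonpositive unit vector are $O(c^{-1/2})$. The conclusion for these data implies the original one. So we may assume that $e\mapsto(S_0e,S_1e)$ is onto.

Decrease $M$ slightly so that it is nondegenerate on the kernel $K$ of this map. Passing to the $M$-orthogonal complement of $K$ lowers $\nu_0(M(X))$ by $\nu(M|_K)$ and lowers $\nu_0(\Phi_\zeta)$ by twice that number. After adjusting $p$, we may thus assume

$$S_0=[I\ \ 0],\qquad S_1=[0\ \ I],\qquad M=\begin{bmatrix}M_1&C^H\\C&M_2\end{bmatrix}.$$

If $p\ge n$, a large multiple of $I$ serves as $X$. Let $p<n$. By another small decrease of $M$ we arrange that

$$v\ne0,\quad|\omega|=1,\quad Cv=\omega C^Tv\quad\Longrightarrow\quad v^TCv\ne0.\tag{4}$$

This holds for almost every $C$. For fixed $v$ and $\omega$, a violation imposes $2n$ independent real linear conditions on $C$, while the line $\mathbb Cv$ and the number $\omega$ provide only $2n-1$ parameters.

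In the coordinates $e=(x_1,\zeta x_2)$, $f=(x_2,\zeta x_1)$ we have

$$\Phi_\zeta=\begin{bmatrix}Q&\zeta C^H+\bar\zeta\,\overline C\\ \bar\zeta C+\zeta C^T&\overline Q\end{bmatrix},\qquad Q:=M_1+\overline{M_2}.$$

Let $2\delta>0$ be the minimum over $\zeta$ of the $(2p+1)$st smallest eigenvalue of this matrix, and replace $M$ by $M-\delta I$. Now $\nu(\Phi_\zeta)\le2p$ for every $\zeta$, while $\nu_0(\Phi_\zeta)\ge2p+1$ for some $\zeta$. It remains to find $X$ with $\nu_0(M(X)+\delta I)\le p$.

*Step 2: a partial solution.* Fix $\zeta$ with $\nu_0(\Phi_\zeta)\ge2p+1$. We construct $V\in\mathbb C^{n\times k}$ of rank $k\in\{1,2\}$ and $\Lambda=\Lambda^H=\Lambda^{-1}$ such that

$$QV+\overline C\,\overline V\,\overline\Lambda+C^H\overline V\Lambda=0,\qquad V^TCV\Lambda\in\mathbb H_k.\tag{5}$$

If $\zeta=\pm1$, then $\ker\Phi_\zeta$ is invariant under $(x_1,x_2)\mapsto(\bar x_2,\bar x_1)$, so it contains a nonzero vector $(v,\bar v)$. Take $V=v$ and $\Lambda=\zeta$. The first condition in (5) holds, and multiplying it by $v^H$ shows that $v^TCv$ is real.

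Let $\zeta$ be nonreal, and let $\Psi$ be the compression of $\frac{d}{d\theta}\Phi_{\zeta e^{i\theta}}|_{\theta=0}$ to $\ker\Phi_\zeta$. First-order perturbation of the zero eigenvalues gives

$$\nu(\Phi_\zeta)+\nu(\pm\Psi)\le2p.\tag{6}$$

Hence $\Psi$ is not definite, and some nonzero $x=(x_1,x_2)\in\ker\Phi_\zeta$ satisfies $x^H\Psi x=0$.

If $\zeta=\pm i$, we choose $x$ more carefully. The antiunitary map $\mathcal Kx:=(\bar x_2,-\bar x_1)$ has square $-I$, commutes with $\Phi_\zeta$ and anticommutes with $\Psi$. All eigenspaces of $\Phi_\zeta$ therefore have even dimension (Kramers degeneracy). We claim that $x$ can be chosen so that also $(\mathcal Kx)^H\Psi x=0$.

- If $\Psi$ is singular, take $x\in\ker\Psi$.
- If $\Psi$ is nonsingular, half of its eigenvalues are positive. Its order cannot be $2$, since then $\nu(\Phi_\zeta)=2p$ by parity, contrary to (6). So $\Psi$ has orthogonal eigenvectors $y,y'$ with $y^H\Psi y=y'^H\Psi y'=1$. The vectors $y,y',\mathcal Ky,\mathcal Ky'$ are mutually orthogonal eigenvectors, and $x=y+\mathcal Ky'$ has both properties.

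For any nonreal $\zeta$, now put

$$V=[x_1\ \ \bar x_2],\quad\Lambda=\begin{bmatrix}0&\bar\zeta\\\zeta&0\end{bmatrix},\quad\Gamma=V^TCV,\quad\Theta=\Gamma\Lambda-\Lambda\Gamma^H.$$

The first condition in (5) restates $\Phi_\zeta x=0$. Multiplying it by $V^H$ and taking skew-Hermitian parts gives $\overline\Theta=\Lambda\Theta\Lambda$, that is,

$$\Theta_{22}=-\Theta_{11},\qquad(1+\zeta^2)\Theta_{12}=0.$$

Direct calculation gives $x^H\Psi x=i(\Theta_{11}-\Theta_{22})$, and also $(\mathcal Kx)^H\Psi x=2i\Theta_{12}$ when $\zeta=\pm i$. Thus $\Theta=0$, which is the second condition in (5).

Suppose that $V=vc^T$ has rank one. Eliminating $Qv$ between the two columns of (5) and conjugating, we obtain

$$\eta Cv+\bar\eta C^Tv=0,\qquad\eta:=|c_2|^2\zeta-|c_1|^2\bar\zeta\ne0.$$

By (4), $v^TCv\neq0$. Since $(v^TCv)\,cc^T\Lambda$ is Hermitian, $\overline\Lambda c=\kappa\bar c$ for some scalar $\kappa$. Then $\Lambda\overline\Lambda c=|\kappa|^2c$, which is impossible because $\Lambda\overline\Lambda=\operatorname{diag}(\bar\zeta^2,\zeta^2)$. So $V$ has rank two.

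*Step 3: deflation.* By the second condition in (5), there is a Hermitian $Y$ with $\overline Y\,\overline V=-CV\Lambda$. For $X_1:=Y-\overline{M_2}$ we get

$$M(X_1)W=0,\qquad W:=\begin{bmatrix}V\\\overline V\Lambda\end{bmatrix}.$$

Let the columns of $U$ be an orthonormal basis of $(\operatorname{ran}W)^\perp$, and let $P\in\mathbb C^{(n-k)\times n}$ have kernel $\operatorname{ran}V$. Consider the data

$$M'=U^HM(X_1)U,\qquad S_0'=PS_0U,\qquad S_1'=\overline PS_1U.$$

Since $PS_0W=\overline PS_1W=0$, the map $e\mapsto(S_0'e,S_1'e)$ is onto. The associated spaces $E'_\zeta$ therefore have dimension $2n$ and vary continuously with $\zeta$.

The map $(e,f)\mapsto(U^He,U^Tf)$ sends $E_\zeta$ into $E'_\zeta$ and preserves the forms. Its kernel corresponds to the solutions of $\Lambda a=\zeta b$, $\overline\Lambda b=\zeta a$, so it is bijective for all but finitely many $\zeta$. Hence $\nu(\Phi'_\zeta)\le2p$ for those $\zeta$, and by continuity for all $\zeta$.

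It follows that $M'+\delta I$ satisfies (3). By induction, $\nu_0(M'(X')+\delta I)\le p$ for some $X'$. The matrix $M(X_1+P^HX'P)+\delta I$ is unitarily similar to $\delta I_k\oplus(M'(X')+\delta I)$, and the proof is complete. ∎

From now on $M=H\oplus R$, $S_0=[I\ \ 0]$ and $S_1=[A\ \ B]$. Taking a Schur complement shows that, for nonsingular $R_X$ and any $D\in\mathbb H_n$,

$$M(X)+S_0^HDS_0\quad\text{is congruent to}\quad(\mathcal R(X)-X+D)\oplus R_X.\tag{7}$$

Recall from [6] that the conjugate Stein operator $\mathcal C_T(Q)=Q-T^H\overline QT$ has an order preserving inverse when $\rho(\widehat T)<1$. Consequently, $\rho(\widehat T)<1$ if and only if $T^H\overline QT<Q$ for some $Q>0$.

The next lemma moves all nonpositive eigenvalues in (7) into the block $R_X$.

**Lemma 2.2.** *Assume (2), and let $0\le p\le m$. If $\nu_0(M(X_0))\le p$ for some $X_0\in\mathbb H_n$, then for every $\varepsilon>0$ there is an $X\in\mathbb P_p$ with $X<\mathcal R(X)+\varepsilon I$.*

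*Proof.* Write $M_\varepsilon(X):=M(X)+\varepsilon S_0^HS_0$. Since $R_X$ is a principal submatrix of $M_\varepsilon(X)$, it suffices by (7) to find $X$ with

$$\nu_0(M_\varepsilon(X))\le p\le\nu(R_X).\tag{8}$$

*Step 1: a decreasing sequence.* We may assume that $R_{X_0}$ is nonsingular. Suppose that $X_k\in\mathbb P_{q_k}$ and $\nu_0(M(X_k))\le p$. By (7), there is a $D\ge0$ of rank at most $p-q_k$ with $\mathcal R(X_k)-X_k+D>0$. Then

$$M(X_k-D)=\big(M(X_k)+S_0^HDS_0\big)-S_1^H\overline DS_1$$

has at most $p$ nonpositive eigenvalues. Put $X_{k+1}=X_k-D-\eta I$, with $\eta>0$ so small that this remains true and $R_{X_{k+1}}$ is nonsingular. We obtain

$$X_{k+1}\le X_k,\qquad X_{k+1}<\mathcal R(X_k).$$

The integers $q_k\le p$ are nondecreasing. After discarding finitely many terms, all of them equal some $q\le p$.

*Step 2: its limit.* The sequence may be unbounded. The vectors $x$ for which $x^HX_kx$ stays bounded form a subspace $\mathcal F$. Choose $X_*\in\mathbb H_n$ whose form on $\mathcal F$ is the limit of the forms $X_k$. Define

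$$\mathcal E_1=\mathcal F\times\mathbb C^m,\qquad\mathcal E_0=\{(x,u)\in\mathcal E_1\mid Ax+Bu\in\overline{\mathcal F}\},\qquad\mathcal U=\{u\mid Bu\in\overline{\mathcal F}\}.$$

Let $j=m-\dim\mathcal U$ and $j'=\dim\mathcal E_1-\dim\mathcal E_0$, so that $j\le j'$.

On $\mathcal E_1$, the forms $N_k=M+S_1^H\overline{X_k}S_1-S_0^HX_*S_0$ dominate $M(X_k)+S_0^H(X_k-X_{k+1})S_0$. Hence $\nu(N_k|_{\mathcal E_1})\le q$ by (7). These forms decrease to $M(X_*)$ on $\mathcal E_0$ and to $-\infty$ on the rest of $\mathcal E_1$.

Add a complement of $\mathcal E_0$ in $\mathcal E_1$ to a maximal negative subspace of $M(X_*)|_{\mathcal E_0}$. By compactness of the unit sphere, $N_k$ is negative definite on this sum for large $k$. This gives the last inequality in

$$q\le j+\nu(R_{X_*}|_{\mathcal U})\le j'+\nu(M(X_*)|_{\mathcal E_0})\le q.$$

The first holds because $R_{X_k}\ge R_{X_*}$ on $\mathcal U$, and the second because $\{0\}\times\mathcal U\subseteq\mathcal E_0$. Thus $j'=j$, and both displayed values of $\nu$ equal $q-j$.

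Put $Y=X_*+\delta I$ with a small $\delta\in(0,\varepsilon)$. Since $M_\varepsilon(Y)-M(X_*)=\delta S_1^HS_1+(\varepsilon-\delta)S_0^HS_0>0$, we have

$$\nu_0(M_\varepsilon(Y)|_{\mathcal E_0})\le q-j\le\nu(R_Y|_{\mathcal U}).\tag{9}$$

*Step 3: return to a finite matrix.* By (2), choose $F$ and $Q>0$ with $(A-BF)^H\overline Q(A-BF)<Q$. Define $P\ge0$ by letting $x^HPx$ be the squared $Q$-distance from $x$ to $\mathcal F$.

The matrix $\Xi=S_0^HPS_0-S_1^H\overline PS_1$ annihilates $\mathcal E_0$. Since $P\le Q$, it is positive definite on

$$\mathcal E_+=\{(x,-Fx)\mid x\text{ is }Q\text{-orthogonal to }\mathcal F\}.$$

The space $\mathcal E_0\oplus\mathcal E_+$ has codimension $j$ in $\mathbb C^{n+m}$, and $B^H\overline PB$ has kernel $\mathcal U$. Moreover,

$$M_\varepsilon(Y-sP)=M_\varepsilon(Y)+s\Xi,\qquad R_{Y-sP}=R_Y-sB^H\overline PB.$$

For large $s$, (9) therefore shows that $X=Y-sP$ satisfies (8) with $q$ in place of $p$.

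Finally, as $B$ is injective, there is a $D\ge0$ of rank $p-q$ with $\nu(R_X-B^H\overline DB)=p$. Replacing $X$ by $X-D$ raises $\nu_0(M_\varepsilon(X))$ by at most $p-q$, so (8) follows. ∎

To describe $\Phi_\zeta$ in terms of the coefficients, put

$$\mathbf A=\begin{bmatrix}0&\overline A\\A&0\end{bmatrix},\quad\mathbf B=\begin{bmatrix}0&\overline B\\B&0\end{bmatrix},\quad\mathbf H=H\oplus\overline H,\quad\mathbf R=R\oplus\overline R,\quad\mathbf G=\mathbf B\mathbf R^{-1}\mathbf B^H.$$

After reordering coordinates,

$$E_\zeta=\{(x,u)\mid\mathbf Ax+\mathbf Bu=\zeta x\},\qquad\Phi_\zeta(x,u)=x^H\mathbf Hx+u^H\mathbf Ru.$$

By (2), $\mathbf T_0:=\mathbf A-\mathbf B(F\oplus\overline F)$ has spectral radius less than one. Hence $E_\zeta$ has dimension $2m$ and varies continuously with $\zeta$. Since $\mathbf B$ is injective, $x^Hx$ is positive definite on $E_\zeta$. Let

$$\mu_1(\zeta)\ge\dots\ge\mu_{2m}(\zeta)$$

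be the eigenvalues of $-\Phi_\zeta$ with respect to this inner product, and set $\mu_0=+\infty$, $\mu_{2m+1}=-\infty$. If $H$ is replaced by $H+tI$, the eigenvalues of $\Phi_\zeta$ become $t-\mu_j(\zeta)$.

We shall also use the identity

$$\mathcal R(X)-\mathcal R(Y)=T_X^H\overline XA-A^H\overline YT_Y=T_X^H(\overline X-\overline Y)T_Y.\tag{10}$$

## 3. The solvability regions of the CDARE

Fix $A$, $B$ and $R$. A matrix $X$ solves (1) exactly when $H$ equals

$$\mathcal H(X):=X-A^H\overline X(I+G\overline X)^{-1}A.$$

Thus $\mathcal H(\mathbb T)$ is the set of constant terms that admit a stabilizing solution. Write $\mathbb T_p:=\mathbb T\cap\mathbb P_p$.

**Theorem 3.1.** *If $\operatorname{rank}B=m$ and (2) holds, then the following statements are true.*

*(i) For $0\le p\le m$, the set $\mathbb T_p$ is homotopy equivalent to the Grassmannian of $p$-dimensional subspaces of $\mathbb C^m$. In particular, it is nonempty and connected.*

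*(ii) The map $\mathcal H$ is a diffeomorphism from $\mathbb T$ onto an open subset of $\mathbb H_n$. This subset has exactly $m+1$ components, namely $\mathcal H(\mathbb T_0),\dots,\mathcal H(\mathbb T_m)$.*

*Proof.* (i) We use the following standard fact twice. If $\Omega$ is metrizable and an open subset of $\Omega\times\mathbb R^k$ has nonempty convex fibers over $\Omega$, then its projection to $\Omega$ is a homotopy equivalence. Indeed, a partition of unity gives a section, and each fiber contracts linearly to it.

Let $\mathbb H_{m,p}$ consist of the nonsingular matrices in $\mathbb H_m$ with $p$ negative eigenvalues. For $X\in\mathbb P_p$ put $L=R_X^{-1}B^H\overline X$. Then

$$T_X=T(L):=(I-BL)A,\qquad R_X^{-1}=Z(L):=(I-LB)R^{-1}.$$

Conversely, suppose that $Z(L)\in\mathbb H_{m,p}$. The matrices $X$ that produce $L$ are the Hermitian solutions of $B^H\overline X=Z(L)^{-1}L$. Such solutions exist because $Z(L)^{-1}LB=Z(L)^{-1}-R$ is Hermitian. They form a translate, depending continuously on $L$, of a fixed vector space. So $\mathbb T_p$ is homotopy equivalent to

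$$\mathcal A_p=\{L\mid Z(L)\in\mathbb H_{m,p},\ \rho(\widehat{T(L)})<1\}.$$

By the fact above, $\mathcal A_p$ is homotopy equivalent to

$$\mathcal B_p=\{(L,Q)\mid Z(L)\in\mathbb H_{m,p},\ Q>0,\ T(L)^H\overline Q\,T(L)<Q\}.$$

Let $\mathcal Q$ be the set of $Q>0$ such that $(A-BF)^H\overline Q(A-BF)<Q$ for some $F$. It is nonempty by (2). With $P=Q^{-1}$ and $Y=FP$, its defining condition becomes

$$\begin{bmatrix}P&(AP-BY)^H\\AP-BY&\overline P\end{bmatrix}>0.$$

Hence the inverses of its elements form a convex set, and $\mathcal Q$ is contractible.

Every $L$ occurring in $\mathcal B_p$ has a unique representation

$$L=(I-sZR)(B^HB)^{-1}B^H+L',\qquad Z\in\mathbb H_{m,p},\quad\|Z\|=1,\quad s>0,\quad L'B=0.$$

Project $\mathcal B_p$ to the pair $(Z,Q)$. The fibers are convex, because $T(L)$ is affine in $(s,L')$ and the constraint reads $\|\overline Q^{1/2}T(L)Q^{-1/2}\|<1$.

The fiber is nonempty for every such $Z$ and every $Q\in\mathcal Q$. To see this, take $L_Q=(B^H\overline QB)^{-1}B^H\overline Q$, which corresponds to $s=0$. Then $I-BL_Q$ is a $\overline Q$-orthogonal projector and $T(L_Q)=(I-BL_Q)(A-BF)$. The constraint therefore holds at $s=0$, and hence for small $s>0$.

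It follows that $\mathcal B_p$ is homotopy equivalent to $\{Z\in\mathbb H_{m,p}\mid\|Z\|=1\}\times\mathcal Q$, and so to $\mathbb H_{m,p}$. Moving the eigenvalues linearly to $\pm1$ retracts $\mathbb H_{m,p}$ onto a copy of the Grassmannian.

(ii) By (10), the derivative of $\mathcal H$ at $X\in\mathbb T$ is the invertible operator $\mathcal C_{T_X}$. If $\mathcal H(X)=\mathcal H(Y)$ with $X,Y\in\mathbb T$, then applying (10) twice gives $X-Y=\widehat T_X^H(X-Y)\widehat T_Y$. Iteration yields $X=Y$. The sets $\mathbb T_p$ are open and disjoint, so the last assertion follows from (i). ∎

We now locate these regions along a line. Consider the equations

$$X=\mathcal R(X)+tI,\qquad t\in\mathbb R,\tag{11}$$

and define the thresholds

$$\alpha_p:=\max_{|\zeta|=1}\mu_{2p+1}(\zeta),\qquad\beta_p:=\min_{|\zeta|=1}\mu_{2p}(\zeta),\qquad0\le p\le m.$$

Both sequences are nonincreasing, with $\beta_0=+\infty$, $\alpha_m=-\infty$ and $\beta_p\le\alpha_{p-1}$. The complement of the $m$ compact intervals $[\beta_p,\alpha_{p-1}]$ is the union of the intervals $(\alpha_p,\beta_p)$, some of which may be empty.

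**Theorem 3.2.** *If $\operatorname{rank}B=m$ and (2) holds, then the following statements are true for $0\le p\le m$.*

*(i) Whether or not $\alpha_p<\beta_p$, we have*

$$\alpha_p=\inf_{X\in\mathbb P_p}\lambda_{\max}\big(X-\mathcal R(X)\big),\qquad\beta_p=\sup_{X\in\mathbb P_p}\lambda_{\min}\big(X-\mathcal R(X)\big).$$

*(ii) If (11) has a solution in $\mathbb P_p$, then $\alpha_p\le t\le\beta_p$. In particular, it has no Hermitian solution for $t\in\bigcup_{q=1}^m(\beta_q,\alpha_{q-1})$.*

*(iii) Equation (11) has a solution in $\mathbb T_p$ for all but at most $n-1$ values of $t\in(\alpha_p,\beta_p)$. There are no exceptions when $p=0$ or $p=m$.*

*(iv) Every constant term that admits a solution in $\mathbb P_p$ lies in the closure of $\mathcal H(\mathbb T_p)$.*

*Proof.* (i) Let $X\in\mathbb P_p$ and $X\le\mathcal R(X)+tI$. By (7), $M(X)+tS_0^HS_0$ has $p$ negative eigenvalues. So at most $2p$ of the numbers $t-\mu_j(\zeta)$ are negative, and $t\ge\alpha_p$.

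Conversely, if $t>\alpha_p$, then (3) holds with $H+tI$ in place of $H$. Lemmas 2.1 and 2.2 give, for each $\varepsilon>0$, a matrix $X\in\mathbb P_p$ with $X<\mathcal R(X)+(t+\varepsilon)I$. This proves the first formula.

The second follows from the substitution $(H,R,X)\mapsto(-H,-R,-X)$, which replaces $p$ by $m-p$ and $\mu_j$ by $-\mu_{2m+1-j}$.

(ii) A solution satisfies $X-\mathcal R(X)=tI$. Apply (i) and the monotonicity of the thresholds.

(iii) Let $[a,b]\subset(\alpha_p,\beta_p)$ have midpoint $c$ and half-length $d\ge0$. There is a $d'>d$ such that $|c-\mu_j(\zeta)|\ge d'$ for all $j$ and $\zeta$. Consider the recurrence

$$x_{k+1}=\mathbf Ax_k-\mathbf Gy_{k+1},\qquad y_k=(\mathbf H+tI)x_k+\mathbf A^Hy_{k+1}.\tag{12}$$

*Step 1: transversality.* Suppose that $|\zeta|=1$ and

$$\zeta x=\mathbf Ax-\zeta\mathbf Gy,\qquad y=(\mathbf H+cI)x+\zeta\mathbf A^Hy+r.$$

With $u=-\zeta\mathbf R^{-1}\mathbf B^Hy$ we have $(x,u)\in E_\zeta$, and

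$$x'^H(\mathbf H+cI)x+u'^H\mathbf Ru=-x'^Hr\quad\text{for all }(x',u')\in E_\zeta.$$

Consequently,

$$d'\|x\|\le\|r\|.\tag{13}$$

If $r=0$, then $x=0$ and $u=0$. Thus $\mathbf B^Hy=0$ and $y=\zeta\mathbf T_0^Hy$, which forces $y=0$.

Taking $a=b=t$ shows that the matrix pencil of (12) is regular and has no eigenvalue on the unit circle. Hence $\mathbb C^{4n}=L_+(t)\oplus L_-(t)$, where $L_\pm(t)$ consists of the values $(x_0,y_0)$ of solutions on $\pm k\ge0$ that decay exponentially. These deflating subspaces depend continuously on $t$, and so do the corresponding solutions in the $\ell^2$ norm.

We claim that

$$L_+(t)\cap L_-(a)=\{0\}\quad\text{for all }t\in[a,b].\tag{14}$$

A vector in this intersection gives a two-sided decaying solution with shift $t_k=t$ for $k\ge0$ and $t_k=a$ for $k<0$. Apply (13) to its Fourier transform, with $r_k=(t_k-c)x_k$. Parseval's identity gives $d'\|x\|_{\ell^2}\le d\|x\|_{\ell^2}$. So $x$ and $r$ vanish, and then so does $y$.

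*Step 2: a monotone path.* If $(x_k,y_k)$ and $(x'_k,y'_k)$ solve (12) with shifts $s$ and $t$, then $\omega_k=x_k^Hy_k'-y_k^Hx_k'$ satisfies

$$\omega_k-\omega_{k+1}=(t-s)\,x_k^Hx_k'.\tag{15}$$

Thus both $L_\pm(t)$ are isotropic for the form $x^Hy'-y^Hx'$. Being complementary, they are Lagrangian, that is, isotropic of dimension $2n$.

Choose coordinates $(\xi,\eta)$ in which the form is $\xi^H\eta'-\eta^H\xi'$ and $L_-(a)=\{\xi=0\}$. By (14), $L_+(t)$ is the graph $\eta=Z(t)\xi$ of a Hermitian matrix. Summing (15) and letting $s\to t$ gives

$$\xi^HZ'(t)\xi=\sum_{k\ge0}\|x_k\|^2.$$

A forward decaying solution with all $x_k=0$ is zero, since then $\mathbf B^Hy_{k+1}=0$ and $y_k=\mathbf T_0^Hy_{k+1}$. Hence $Z'(t)>0$.

*Step 3: existence.* Let $\mathcal V=\{(x,y)\mid x=0\}$, and call $t$ *exceptional* if $L_+(t)\cap\mathcal V\ne\{0\}$. Let $J=I_n\oplus(-I_n)$, and let $\Pi$ interchange the two halves of $\mathbb C^{2n}$. The recurrence (12) is invariant under

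$$(x_k,y_k)\mapsto(-1)^k(Jx_k,Jy_k)\quad\text{and}\quad(x_k,y_k)\mapsto(\Pi\bar x_k,\Pi\bar y_k).$$

The first symmetry splits $L_+(t)\cap\mathcal V$ into two parts, and the second interchanges them. This intersection therefore has even dimension.

If $t$ is not exceptional, then $L_+(t)$ is the graph $y=\mathbf Xx$ of a Hermitian matrix, and the symmetries give $\mathbf X=X\oplus\overline X$. On this graph $x_{k+1}=\mathbf Tx_k$ with $\rho(\mathbf T)<1$, where

$$(I+\mathbf G\mathbf X)\mathbf T=\mathbf A,\qquad\mathbf X=\mathbf H+tI+\mathbf A^H\mathbf X\mathbf T.$$

If $(I+\mathbf G\mathbf X)v=0$, then $\mathbf A^H\mathbf Xv=\mathbf T^H\mathbf X(I+\mathbf G\mathbf X)v=0$. The vector $(v,\mathbf Xv)$ then extends backward by zero to a solution of (12), so it lies in $L_+(t)\cap L_-(t)=\{0\}$.

Thus $I+\mathbf G\mathbf X$ is invertible. Reading off the blocks shows that $X$ is a stabilizing solution of (11). It belongs to $\mathbb P_p$ by (ii).

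*Step 4: the number of exceptions.* In the coordinates of Step 2, the Lagrangian subspace $\mathcal V$ has the form

$$\{(\xi,Z_0\xi+\eta)\mid\xi\in\mathcal D,\ \eta\in\mathcal D^\perp\}$$

for a subspace $\mathcal D\subseteq\mathbb C^{2n}$ and a Hermitian $Z_0$. So $\dim(L_+(t)\cap\mathcal V)$ is the nullity of the compression of $Z(t)-Z_0$ to $\mathcal D$. The eigenvalues of this compression increase strictly, and hence the nullities over $[a,b]$ sum to at most $\dim\mathcal D\le2n$. Since they are even, $(\alpha_p,\beta_p)$ contains at most $n$ exceptional values.

Suppose that it contains $n$, and choose $[a,b]$ with all of them in its interior. Then $\mathcal D=\mathbb C^{2n}$. Thus $L_-(a)\cap\mathcal V=\{0\}$, and $L_-(a)$ is the graph of a Hermitian matrix $\mathbf Y$. We may now use the coordinates $\xi=y-\mathbf Yx$, $\eta=-x$, for which $Z_0=0$.

All $2n$ eigenvalues of $Z(t)$ change sign, so $Z(a)<0<Z(b)$. At the endpoints $Z=-(\mathbf X-\mathbf Y)^{-1}$. The stabilizing solutions $X_a$ and $X_b$ therefore satisfy $D:=X_a-X_b>0$. By (10),

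$$T_{X_a}^H\overline D\,T_{X_b}=D+(b-a)I.$$

Taking determinants gives $|\det T_{X_a}\det T_{X_b}|>1$. This is impossible, because $|\det T_X|^2=\det\widehat T_X<1$ for $X\in\mathbb T$. So there are at most $n-1$ exceptional values.

Finally, let $p=0$ or $p=m$, and take a forward decaying solution with $x_0=0$. For $u_k=-\mathbf R^{-1}\mathbf B^Hy_{k+1}$, the recurrence gives

$$\sum_{k\ge0}\big(x_k^H(\mathbf H+tI)x_k+u_k^H\mathbf Ru_k\big)=x_0^Hy_0=0.$$

Extend $(x_k,u_k)$ by zero to $k<0$. Its Fourier transform takes values in $E_\zeta$, where the shifted form is definite with a sign independent of $\zeta$. By Parseval's identity all $x_k$ vanish, and hence the solution is zero. So $t$ is not exceptional.

(iv) The function $\det\big(I-\widehat T_X\otimes\overline{\widehat T_X}\big)$ is rational in the real coordinates of $X$, and it is nonzero on the nonempty set $\mathbb T$. Hence $\widehat T_X$ has no eigenvalue of modulus one for $X$ in a dense subset of $\mathbb P_p$. By continuity of $\mathcal H$, it suffices to treat $H=\mathcal H(X)$ for such an $X$.

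In that case $M(X)=[F_X\ \ I]^HR_X[F_X\ \ I]$. The map $(x,u)\mapsto u+(F_X\oplus\overline{F_X})x$ is injective on $E_\zeta$, so $\Phi_\zeta$ is congruent to $R_X\oplus\overline{R_X}$. It follows that $\alpha_p<0<\beta_p$. By (iii), $H+tI\in\mathcal H(\mathbb T_p)$ for all sufficiently small $t\ne0$. ∎

For $t>\alpha_0$, the solution in (iii) is the maximal solution of [6], by Lemma 2.3(i) there. For general $p$, parts (i) and (iii) give an indefinite counterpart of the existence criterion in [6]. If $X<\mathcal R(X)$ and $Y>\mathcal R(Y)$ for some $X,Y\in\mathbb P_p$, then (11) has a stabilizing solution for all sufficiently small $t\neq0$. No order relation between $X$ and $Y$ is needed. Example 4.2 shows that $t=0$ must be excluded in general.

## 4. Examples for the CDARE

The first example recovers the scalar thresholds and shows an effect of the conjugation.

**Example 4.1.** Let $n=m=1$, $A=a\ne0$, $G=g>0$ and $H=0$. The matrix $\mathbf A$ is Hermitian with eigenvalues $\pm|a|$, and $\Phi_\zeta(x,u)=\|(\zeta I-\mathbf A)x\|^2/g$. Therefore

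$$\mu_{1,2}(\zeta)=-\frac{1+|a|^2\mp2|a|\,|\operatorname{Re}\zeta|}{g},\qquad\alpha_0=-\frac{(1-|a|)^2}{g},\qquad\beta_1=-\frac{(1+|a|)^2}{g}.$$

These thresholds are the numbers $h_M$ and $h_m$ of [6]. A direct sum of $m$ scalar equations with widely separated constant terms has $m$ disjoint intervals without Hermitian solutions. So the number of intervals in Theorem 3.2(ii) cannot be reduced.

Now take two identical copies, $A=aI_2$ and $G=gI_2$. Every $\mu_j$ is doubled, and

$$\alpha_1=\beta_1=t_0:=-\frac{1+|a|^2}{g}=\frac{h_m+h_M}{2}.$$

Theorem 3.2(ii) excludes every $t\in(h_m,h_M)$ except $t_0$. At $t_0$ there is indeed a solution,

$$X=\frac1g\begin{bmatrix}-1&i|a|\\-i|a|&-1\end{bmatrix}\in\mathbb P_1,$$

although neither scalar equation has a real solution. The same equation without the conjugation has no Hermitian solution at $t_0$, as one sees by diagonalizing $X$.

The second example shows that the isolated exceptions do occur.

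**Example 4.2.** Let $m=n\ge2$ and $B=R=I$. Define $Ae_1=0$ and $Ae_j=e_{j-1}/5$ for $j\ge2$, and take $H=\operatorname{diag}(1,\dots,n)-I-A^HA$. With $Y=I+X$, equation (11) becomes

$$Y+A^H\overline Y^{-1}A=\operatorname{diag}(1+t,\dots,n+t).$$

Induction on the rows shows that every Hermitian solution is diagonal, with nonzero entries

$$y_1=1+t,\qquad y_j=j+t-\frac1{25\,y_{j-1}}.$$

Let $J_j$ be the symmetric tridiagonal matrix with diagonal $1,\dots,j$ and off-diagonal entries $1/5$. Then $y_1\cdots y_j=\det(J_j+tI)$. A Hermitian solution thus exists exactly when none of these $n$ determinants vanishes. It is stabilizing, because $T_X=Y^{-1}A$ is strictly upper triangular. Moreover, $\nu(R_X)=\nu(J_n+tI)$.

Let $\theta_{p,j}$ be the $p$th smallest eigenvalue of $J_j$. It lies within $2/5$ of $p$, and by strict interlacing it decreases strictly with $j$. Theorem 3.2(ii) and the inequalities $\beta_p\le\alpha_{p-1}$ now give

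$$(\alpha_p,\beta_p)=(-\theta_{p+1,n},-\theta_{p,n}),\qquad1\le p\le n-1.$$

This interval contains the $n-p$ distinct points $-\theta_{p,j}$ with $p\le j<n$, at which there is no Hermitian solution at all. For $p=1$, the bound in Theorem 3.2(iii) is attained.

The line $H+tI$ meets $\mathcal H(\mathbb T)$ in $1+n(n+1)/2$ disjoint open intervals. By Theorem 3.1, these intervals belong to only $n+1$ connected regions.

## 5. Concluding remarks

For a stabilizable antilinear system with $m$ independent inputs, the inertia of $R_X$ is the only obstruction to deforming one stabilizing solution of the CDARE into another by varying $H$. For each inertia, the existence of strict subsolutions and supersolutions is decided by the thresholds $\alpha_p$ and $\beta_p$. These are obtained from a one-parameter Hermitian eigenvalue problem of order $2m$. On a line $H+tI$, they determine solvability except at the thresholds themselves and at no more than $(m-1)(n-1)$ further points.

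Two questions are not settled here. We give no criterion for solvability at a threshold. Also, although the bound $n-1$ for a single interval is sharp, we do not know the largest total number of exceptional points. For $m=n$, Theorem 3.2 and Example 4.2 place it between $n(n-1)/2$ and $(n-1)^2$.

## References

1. N. E. Barabanov, Kalman–Yakubovich lemma in general finite dimensional case, *Int. J. Robust Nonlinear Control* 17 (2007).
2. J. Bernussou, P. L. D. Peres, J. C. Geromel, A linear programming oriented procedure for quadratic stabilization of uncertain systems, *Systems Control Lett.* 13 (1989).
3. J. Bu, A. Mesbahi, M. Mesbahi, On topological properties of the set of stabilizing feedback gains, *IEEE Trans. Automat. Control* 66 (2021).
4. C.-Y. Chiang, On the existence of extremal solutions for the conjugate discrete-time Riccati equation, arXiv:2411.01546.
5. C.-Y. Chiang, H.-Y. Fan, Inheritance properties of the conjugate discrete-time algebraic Riccati equation, arXiv:2212.01966.
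6. H.-Y. Fan, C.-Y. Chiang, On the maximal solution of the conjugate discrete-time algebraic Riccati equation, arXiv preprint, 2022.
7. V. Ionescu, C. Oară, M. Weiss, *Generalized Riccati Theory and Robust Control: A Popov Function Approach*, Wiley, 1999.
8. P. Lancaster, L. Rodman, *Algebraic Riccati Equations*, Oxford University Press, 1995.
9. M. M. Lin, C.-Y. Chiang, An accelerated technique for solving one type of discrete-time algebraic Riccati equations, arXiv:1706.02478.
10. A. C. M. Ran, L. Rodman, Factorization of matrix polynomials with symmetries, *SIAM J. Matrix Anal. Appl.* 15 (1994).
11. A. Rantzer, On the Kalman–Yakubovich–Popov lemma, *Systems Control Lett.* 28 (1996).
12. H. Schulz-Baldes, Sturm intersection theory for periodic Jacobi matrices and linear Hamiltonian systems, *Linear Algebra Appl.* 436 (2012).
13. A.-G. Wu, Y. Zhang, *Complex Conjugate Matrix Equations for Systems and Control*, Springer, 2017.
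14. B. Zhou, On linear quadratic optimal control of discrete-time complex-valued linear systems, arXiv:1709.05033.
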